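# A Short Convergence Proof for the Sampling-Controlled Kiefer-Wolfowitz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampling-controlled Kiefer-Wolfowitz algorithm uses a fixed stepsize and estimates a gradient from two averages of $L_n$ simulation runs, taken at points a distance $c_n\to0$ apart. A theorem of Simha asserts convergence with probability one when $L_nc_n^2/\log n\to\infty$, under assumptions of compactness, stability, smoothness and light-tailed noise. This paper gives a short, self-contained proof. One application of the Borel-Cantelli lemma removes the noise. Each limit point of the iterates then has another limit point as its exact predecessor, and this forces it to be the optimum. For the iteration as Simha writes it, we need neither stability under perturbations, nor a second derivative, nor a tail assumption. When a constraint mechanism such as projection is added, the proof uses the uniform tail bound on which the original argument also relies. An example shows that a pointwise tail assumption is then insufficient.

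## 1 Introduction

An iterative optimization algorithm that sees its objective only through a simulation must suppress the simulation noise in order to converge. The methods of Robbins and Monro [9] and of Kiefer and Wolfowitz [6] do so by shrinking the stepsize. The *sampling-controlled* method of Dupuis and Simha [4] keeps the stepsize fixed and enlarges the sample. Simha [11] applied this method to divided differences, with sample size $L_n$ and difference parameter $c_n$, and gave $L_nc_n^2/\log n\to\infty$ as a sufficient condition for convergence under four regularity assumptions.

In this paper, we give a simpler proof of that theorem. The only earlier proof we know is the original one. It divides an error tolerance between bias and noise by a second-order Taylor expansion, groups the iterations into blocks, bounds the probability of a bad block by Theorem 3 of [4], and takes the local behavior of the rate function from [10]. None of these steps is needed here. Our tools are Markov's inequality, the Borel-Cantelli lemma, the mean value theorem and the extraction of a convergent subsequence.

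The theorem has two readings, and we treat both. For the iteration displayed in [11], we prove it under weaker assumptions than those stated there. The discussion in [11] also allows a mechanism that forces the iterates into a compact set. For that version we assume a quadratic lower bound on the rate function, uniform over the points simulated. The original proof needs this bound as well, although its stated assumption is only pointwise. We show that the pointwise statement is false for the projected iteration.

The ingredients of our proof are known. The tail estimate is Chernoff's [3]. Verifying a noise condition first and then arguing along each path goes back at least to Kushner and Clark [7]. Zhou and Jiang [12] recently used this plan for random search, with a threshold of the same form as ours. The predecessor argument is the elementary fact that limit sets of asymptotic pseudo-orbits are invariant; see Benaïm and Hirsch [2] for flows and Hirsch, Smith and Zhao [5] for maps. We prove what we use of these ideas. In related work, Bartusek and Makowski [1] analyze projected algorithms driven by sample averages through uniform large deviations bounds and the ODE method, and Pasupathy, Glynn, Ghosh and Hashemi [8] study the consistency and efficiency of general sampling-controlled recursions.

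Section 2 explains the idea, and Section 3 recalls the algorithm and Simha's statement. Section 4 contains the whole proof. Section 5 gives two examples that delimit the result, and Section 6 is a summary.

## 2 Sampling Control and Limit Points: An Overview

Consider a deterministic gradient iteration for an objective $f$ of one real variable,

$$x^{(n+1)}=H\big(x^{(n)},f'(x^{(n)})\big), \tag{1}$$

which converges to a point $x^*$. We distinguish two kinds of update $H$.

- *Plain update.* Here $H(x,g)=x+ag$ for a fixed stepsize $a\ne0$.
- *Constrained update.* Here $H$ is a Borel function that includes a constraint mechanism. The standard example is the projection of $x+ag$ onto a closed interval, which is continuous.

Sampling control replaces $f'$ in (1) by increasingly accurate estimates. The analysis in [11] follows the noisy iteration forward through a block of steps, so it must control the errors accumulated within the block. We instead start from a limit point and go backward one step at a time. The errors have disappeared in the limit, so the points we obtain satisfy (1) exactly.

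## 3 The Sampling-Controlled Kiefer-Wolfowitz Algorithm

A simulation run at $x$ returns a random variable $Z(x)$ with mean $f(x)$, whose law depends measurably on $x$. Write $\bar Z^L(x)$ for the average of $L$ independent runs. Fix positive integers $L_n$ and nonzero real numbers $c_n$, for $n\ge1$. The algorithm is

$$X^{(n+1)}=H\big(X^{(n)},G_n\big),\qquad G_n=\frac{\bar Z^{L_n}(X^{(n)}+c_n)-\bar Z^{L_n}(X^{(n)})}{c_n}. \tag{2}$$

As in [11], all runs are fresh: given the past, the $2L_n$ runs of iteration $n$ are independent, and each has the law belonging to its evaluation point. The sampling condition is

$$c_n\to0,\qquad \frac{L_nc_n^2}{\log n}\to\infty. \tag{3}$$

Simha's theorem is written for the plain update. It states that (3) implies $X^{(n)}\to x^*$ almost surely (a.s.) under the following assumptions.

- *A*1. The iterates stay in a compact set $D$.
- *A*2. For each $\delta>0$ there are $N$ and $\epsilon>0$ such that iteration (1), started anywhere in $D$ and subjected to perturbations smaller than $\epsilon$, lies within $\delta$ of $x^*$ at steps $N,\dots,2N$.
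- *A*3. The derivative $f''$ exists and is bounded on $D$.
- *A*4. For each $x$, the large deviations rate function of the samples is finite near zero and twice differentiable at zero.

In [11] the perturbation in *A*2 is printed inside the argument of $f'$, while the proof applies it to the value of $f'$. For continuous $H$ the distinction will not matter, because we set the perturbation to zero.

## 4 Convergence

We work with the following assumptions.

- *B*1. *Compactness.* A fixed compact set $D\subset\mathbb R$ a.s. contains every $X^{(n)}$.

- *B*2. *Uniform attraction.* For each $\delta>0$ there is an $N$ such that $|z_N-x^*|\le\delta$ whenever $z_0,\dots,z_N\in D$ satisfy $z_{k+1}=H(z_k,f'(z_k))$ for $0\le k<N$.

- *B*3. *Continuity of the derivative.* The function $f$ is differentiable on an open set containing $D$, and $f'$ is continuous at each point of $D$.

- *B*4. *Uniform bound on the rate function.* Put $W(x)=Z(x)-f(x)$ and
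$$I(u,x)=\sup_\theta\Big[\theta u-\log E\,e^{\theta W(x)}\Big].$$
There are constants $\nu,u_0>0$ and $n_0$ such that, a.s., $I(u,x)\ge\nu u^2$ whenever $|u|\le u_0$, $n\ge n_0$ and $x\in\{X^{(n)},X^{(n)}+c_n\}$.

Assumption *B*1 is *A*1, *B*2 follows from *A*2 with zero perturbations, and *B*3 follows from *A*3. Assumption *B*4 holds, for instance, for Gaussian noise of variance at most $\sigma^2$, with $\nu=1/(2\sigma^2)$. It is the estimate required at the end of the proof in [11], where an infimum of the rate function over $x$ is compared with a quadratic. (The comparison is printed there as an upper bound, but summability requires the lower bound.)

Steps 1 and 2 prove convergence for continuous $H$ under (3) and *B*1–*B*4. Step 3 shows that *B*4 is automatic for the plain update.

**Step 1: the noise vanishes.** For $u>0$ and $\theta\ge0$, Markov's inequality gives

$$P\big[\bar Z^L(x)-f(x)\ge u\big]\le\Big(e^{-\theta u}\,E\,e^{\theta W(x)}\Big)^L .$$

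Since $Ee^{\theta W(x)}\ge1$, negative values of $\theta$ do not affect the supremum defining $I(u,x)$. The probability is therefore at most $e^{-LI(u,x)}$. In the same way, the lower tail is at most $e^{-LI(-u,x)}$.

Take $u_n=\sqrt{2\log n/(\nu L_n)}$. By (3), $u_n/|c_n|\to0$, and in particular $u_n\le u_0$ for large $n$. Condition on the past and apply *B*4. For large $n$, the probability that either average in (2) misses the corresponding value of $f$ by $u_n$ or more is at most $4e^{-\nu L_nu_n^2}=4/n^2$. By the Borel-Cantelli lemma, a.s. for all large $n$,

$$\left|G_n-\frac{f(X^{(n)}+c_n)-f(X^{(n)})}{c_n}\right|\le\frac{2u_n}{|c_n|}\longrightarrow0. \tag{4}$$

**Step 2: the only limit point is $x^*$.** Fix a path that stays in $D$ and satisfies (4). For large $n$, the mean value theorem shows that the divided difference in (4) equals $f'(\eta_n)$ for some $\eta_n$ within $|c_n|$ of $X^{(n)}$. Hence, by *B*3, along any subsequence,

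$$X^{(n)}\to x\quad\text{implies}\quad G_n\to f'(x). \tag{5}$$

Let $y$ be a limit point of the iterates, say $X^{(n_j+1)}\to y$. By compactness we may also assume that $X^{(n_j)}\to x\in D$. Passing to the limit in (2) gives

$$y=H\big(x,f'(x)\big).$$

Since $x$ is itself a limit point, we can repeat the argument. Thus, for every $N$, the point $y$ is the last term of an exact orbit $z_0,\dots,z_N$ of (1) in $D$. By *B*2, $|y-x^*|\le\delta$ for every $\delta>0$. So $x^*$ is the only limit point of the bounded sequence $X^{(n)}$, and $X^{(n)}\to x^*$.

**Step 3: for the plain update, *B*1 implies *B*4.** Define the *width* of a random variable as its essential supremum minus its essential infimum, and let $w(x)\in[0,\infty]$ be the width of $Z(x)$. Widths of independent summands add, because $P[U+V>s+t]\ge P[U>s]\,P[V>t]$, and likewise for lower tails.

Given the past, $X^{(n+1)}$ is a constant plus $2L_n$ independent runs, each multiplied by $\pm a/(c_nL_n)$. It also lies in $D$ a.s. Therefore, a.s.,

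$$\frac{|a|}{|c_n|}\Big(w(X^{(n)})+w(X^{(n)}+c_n)\Big)\le\operatorname{diam}D. \tag{6}$$

As $c_n\to0$, both widths are at most $1$ from some fixed $n_0$ on, so $|W|\le1$ at both evaluation points. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\log Ee^{\theta W}\le\theta^2$ for $|\theta|\le1$. Choosing $\theta=u/2$ yields $I(u,x)\ge u^2/4$ for $|u|\le2$, which is *B*4.

This completes the proof of Simha's theorem as stated. The discussion in [11] also mentions discontinuous mechanisms. For these we use *A*2 as the original proof does:

- *B*2⁺. *Attraction under gradient errors.* For each $\delta>0$ there are $N$ and $\epsilon>0$ such that $|z_N-x^*|\le\delta$ whenever $z_0,\dots,z_N\in D$ satisfy $z_{k+1}=H(z_k,f'(z_k)+e_k)$ with all $|e_k|<\epsilon$.

Continuity of $H$ played no part in (5). By (5) and *B*3, the error $e_n=G_n-f'(X^{(n)})$ tends to zero along every subsequence on which $X^{(n)}$ converges. By compactness, $e_n\to0$. Hence *B*2⁺ applies to $X^{(n-N)},\dots,X^{(n)}$ for all large $n$ and gives $|X^{(n)}-x^*|\le\delta$.

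We have proved the following.

**Theorem:** *Assume (3) and B1–B3. Then iteration (2) converges to $x^*$ with probability one in each of these cases:*

*(a) $H(x,g)=x+ag$ with $a\neq0$;*

*(b) $H$ is continuous and B4 holds;*

*(c) $H$ is any Borel update, and B2⁺ and B4 hold.*

*In particular, by (a), the plain iteration converges with probability one under (3) and Simha's assumptions A1–A4.*

Inequality (6) shows that compactness is a severe restriction on the plain update, since it excludes Gaussian noise. This is why the constrained cases matter in applications. Note also that Step 1 does not use *B*1. If *B*1 is dropped in (b) or (c), convergence still holds on almost every path that stays in $D$.

## 5 Examples

The two examples below are not used in the proof. In both, $D=[-1,1]$, $f(x)=-x^2/2$ and $H(x,g)=\Pi(x+g)$, where $\Pi$ is the projection onto $D$. Iteration (1) reaches $x^*=0$ in one step, and *A*1–*A*3 hold with either placement of the perturbation.

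Let $Z(x)$ be Gaussian with mean $f(x)$ and standard deviation $\sigma(x)\in(0,\infty)$. Each rate function is quadratic, so *A*4 holds. Iteration (2) becomes

$$X^{(n+1)}=\Pi\Big(-\frac{c_n}{2}+s_nV_n\Big),\qquad s_n^2=\frac{\sigma(X^{(n)})^2+\sigma(X^{(n)}+c_n)^2}{L_nc_n^2},$$

where $s_n>0$ and each $V_n$ is standard normal and independent of the past.

*With projection, the pointwise assumption A4 is insufficient.* Take $c_n=n^{-1/4}$ and $L_n=n$, which satisfy (3). Let $\sigma(x)=1/|x|$ for $x\ne0$, and $\sigma(0)=1$. For $n\ge2$ we have $X^{(n)}\neq0$ a.s., and hence $s_n\ge c_n/|X^{(n)}|$.

Since $\sum c_n=\infty$, the second Borel-Cantelli lemma shows that a.s. $|V_n|\le c_n/4$ infinitely often. At such an $n$, either $s_n\ge1$, or else

$$|X^{(n+1)}|\le\tfrac34c_n\le c_{n+1},$$

in which case $s_{n+1}\ge1$. Thus a.s. $s_n\ge1$ infinitely often.

Because $s_n$ is determined before $V_n$ is drawn, the values of $V_n$ at the successive times with $s_n\ge1$ are again independent standard normals. Almost surely, infinitely many of them are below $-1$, and each of these gives $X^{(n+1)}=-1$. The iterates therefore a.s. fail to converge to $0$.

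*The sampling condition cannot be relaxed to $L_nc_n^2$ of order $\log n$ in (b) or (c).* Take $\sigma\equiv1$, so that *B*4 holds. Suppose that $c_n>0$ and $L_nc_n^2\le C\log n$ for large $n$. Then $s_n\ge\sqrt{2/(C\log n)}$. The independent events $\{V_n\le-\sqrt{\log n}\}$ have probabilities of order $(n\log n)^{-1/2}$, so a.s. infinitely many occur. Consequently $X^{(n+1)}\le-\min(1,\sqrt{2/C})$ infinitely often.

## 6 Summary

Convergence of the sampling-controlled Kiefer-Wolfowitz algorithm rests on two facts. Under a uniform tail bound, the condition $L_nc_n^2/\log n\to\infty$ makes the noise in the divided difference vanish almost surely. For a continuous update, a continuous derivative and iterates in a compact set, every limit point then ends arbitrarily long exact orbits, so uniform attraction identifies it as the optimum. For the plain update, compactness itself supplies the tail bound, and this gives Simha's theorem as stated. For constrained updates we assume the bound, and it cannot be replaced by its pointwise form.
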